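\documentclass[onecolumn,prl]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The cost of bounded depth for spanning trees of scale-free random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much a bound $D$ on the depth adds to the cost of the minimum spanning tree of a scale-free random graph. The graph is the giant component of the Poissonian (Norros--Reittu) multigraph with $N$ vertices, degree exponent $2<\gamma<4$ and uniform link weights, rooted at its largest hub. At $\gamma=3$ the unconstrained tree has depth $(\frac{3+2\sqrt2}{8}+o(1))\log^2N$. If $D\gg\log N$ stays a constant factor below this threshold, the extra cost is $N\exp[-(4-2\sqrt2+o(1))\sqrt D]$. Neither constant depends on the mean degree. For $3<\gamma<4$ and $\log^8N\le D\le N^{(\gamma-3)/(\gamma-1)}/\log^4N$, the extra cost is $ND^{-2(\gamma-2)/(\gamma-3)}$ up to powers of $\log N$. For $\gamma<3$ the unconstrained tree already has depth $O(\log N)$. The results are rigorous, hold with probability tending to one, and concern the case in which every vertex is a terminal.
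\end{abstract}
\maketitle

A tree that serves a network from a single source should be cheap, and it should reach every node in a few hops. The two aims conflict. The cheapest spanning tree is found greedily, but it can be much deeper than the network, and finding the cheapest tree of depth at most $D$ is NP-hard. The basic question for random networks is how the optimal cost depends on $D$.

Bayati, Borgs, Braunstein, Chayes, Ramezanpour and Zecchina \cite{BBBCRZ} studied this question for Steiner and spanning trees by the cavity method. They gave numerical results for complete graphs, for fixed degree graphs, and for scale-free graphs with exponent $\gamma=3$. The complete graph was treated rigorously by Angel, Flaxman and Wilson \cite{AFW}. They located a threshold at depth $\log_2\log N$ and showed that $\Delta$ further levels bring the extra cost down to $O(\Delta^{-1/2})$. We know of no corresponding theorem for scale-free graphs.

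More is known about the unconstrained tree. Its diameter has order $N^{1/3}$ on the complete graph \cite{ABR} and on mildly inhomogeneous graphs \cite{Safsafi}. For $3<\gamma<4$ the order $N^{(\gamma-3)/(\gamma-1)}$ was predicted in \cite{BBCHS} and proved, with a scaling limit, by Bhamidi and Sen \cite{BS}. This exponent vanishes at $\gamma=3$, where we are not aware of a rigorous result. The numerical fit $\log^{\gamma-1}N$ proposed in \cite{BBCHS} for $\gamma<3$ extrapolates to $\log^2N$ there.

Here we find the dependence of the cost on the depth for spanning trees of scale-free graphs. At $\gamma=3$ it is a stretched exponential. We compute its constant, together with the constants for the maximal and the typical depth of the unconstrained tree. For $3<\gamma<4$ it is a power law whose exponent varies with $\gamma$.

The constants have a simple origin. As links are inserted in order of weight, the component of the root grows by absorbing subcritical clusters. Say that it is at level $y$ while it is absorbing the hubs of degree about $e^y$. At $\gamma=3$ a path to the root crosses on average one cluster per unit level, and takes an exponential number of steps, of mean $y$, in each. Being slower by a factor $q^2$ has probability $e^{-(q-1)^2}$ per unit level. The number of hubs changes by a factor $e^2$ per unit level. The slowest paths therefore have $q=1+\sqrt2$.

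The proofs make this picture exact. The description of the tree by aggregation of clusters goes back, for the complete graph, to \cite{ABR,AB}. The martingale argument adapts the method of Biggins for branching random walks \cite{Biggins}. Cutting the optimal tree and reconnecting the pieces is the strategy of \cite{AFW}, and our lower bound on the cost uses an exchange inequality similar to the one in \cite{ABL}.

\paragraph{The model.}
Fix $2<\gamma<4$ and $a>0$. Vertex $i\in\{1,\dots,N\}$ has \emph{mass}
\[
x_i=a(N/i)^{1/(\gamma-1)} .
\]
Write $x(U)$ for the mass of a set $U$, and $\Lambda$ for the total mass. Distinct vertices $i,j$ are joined by an independent Poisson number of links with mean $x_ix_j/\Lambda$ \cite{NR}. Parallel links are kept. Each link $e$ has an independent weight $c_e$, uniform on $[0,1]$. For $\gamma>3$ we assume $a(\gamma-2)/(\gamma-3)>1$, which is the condition for a giant component.

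The root is vertex $1$. Let $M$ be the minimum spanning tree of its component and $E_\infty$ the weight of $M$. Let $E_D$ be the least weight of a spanning tree of that component with depth at most $D$. Logarithms are natural, and ``w.h.p.'' means with probability tending to one as $N\to\infty$. Put
\[
q_*=1+\sqrt2,\qquad d_*=q_*^2/8=0.7285\ldots
\]

\begin{theorem}\label{th1}
Let $\gamma=3$. The following hold w.h.p.

(a) The tree $M$ has depth $(d_*+o(1))\log^2N$ and diameter $(2d_*+o(1))\log^2N$. All but $o(N)$ of its vertices have depth $(\frac18+o(1))\log^2N$.

(b) If $D/\log N\to\infty$ and $\limsup D/\log^2N<d_*$, then
\[
E_D-E_\infty=N\exp\big[-(4-2\sqrt2+o(1))\sqrt D\,\big].
\]
The same formula holds if depth is measured from any other vertex of the component.
\end{theorem}

\begin{theorem}\label{th2}
(a) Let $3<\gamma<4$ and $\eta=(\gamma-3)/(\gamma-1)$. There is a constant $C$ such that, if $\log^8N\le D\le N^\eta/\log^4N$, then w.h.p.
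\[
(\log N)^{-C}\le\frac{E_D-E_\infty}{ND^{-2(\gamma-2)/(\gamma-3)}}\le(\log N)^{C}.
\]
If $D\ge N^\eta\log^4N$, then $E_D=E_\infty$ w.h.p.

(b) If $2<\gamma<3$, then $M$ has depth $O(\log N)$ w.h.p.
\end{theorem}

The symbols $\lesssim$ and $\asymp$ hide positive constants independent of $N$. We have $\Lambda\asymp N$. The number of vertices of mass at least $z$ is $\min\{N,\lfloor N(a/z)^{\gamma-1}\rfloor\}$, and dyadic summation gives
\begin{equation}\label{sums}
\sum_{x_i\ge z}x_i\lesssim Nz^{2-\gamma},\qquad
\sum_{x_i\le z}x_i^m\lesssim\sum_ix_i^me^{-x_i/z}\lesssim Nz^{m+1-\gamma}\quad(m>\gamma-1).
\end{equation}

Let $G_t$ consist of the links of weight at most $t$. We regard $t$ as time. The \emph{ratio} of a vertex set $U$ at time $t$ is $b=t\sum_{i\in U}x_i^2/\Lambda$. Summing over vertex sequences,
\begin{equation}\label{paths}
\E\,\#\{\text{paths of $G_t$ from $B$ to $B'$ with $j$ inner vertices, all in }U\}\le\frac{t\,x(B)x(B')}{\Lambda}\,b^j .
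\end{equation}
Similarly, in the graph induced on $U$, the vertices at distance $j$ from $i$ have expected mass at most $x_ib^j$. A path of $M$ is \emph{vertical} if it leads from a vertex to one of its ancestors.

\paragraph{Percolation equations.}
Let $A_t$ be the component of the root in $G_t$, and let $\mu_t=\sum_{i\notin A_t}x_i^2/\Lambda$. Define
\[
f(\rho)=\frac1\Lambda\sum_ix_i(1-e^{-\rho x_i}),\qquad h(\rho)=f(\rho)/\rho .
\]
The function $h$ is decreasing. We parametrize time by $\rho$ or by the \emph{level} $y$, and define the \emph{gap} $g$, through
\[
t=1/h(\rho),\qquad y=\log(1/\rho),\qquad g=1-tf'(\rho).
\]
Write $t[y]$ for the time at level $y$, and $A[y]=A_{t[y]}$. Higher levels are earlier times.

Set $\omega=\log\log N$ and $\rho_0=\omega/x_1$, and let $t_0,Y_0,g_0$ be the corresponding time, level and gap. We use the parametrization on $t_0\le t\le1$. The level $y_{\min}$ of time $1$ is nonnegative and bounded, by the assumption on $a$. For $y<y_{\min}$ put $A[y]=A_1$.

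Let $\psi(z)=(1-e^{-z})/z-e^{-z}\asymp\min(z,1/z)$. By (\ref{sums}), for $1/x_1\le\rho\le2$,
\begin{equation}\label{gap}
\frac gt=-\rho h'(\rho)=\frac1\Lambda\sum_ix_i^2\psi(\rho x_i)\asymp\rho^{\gamma-3},\qquad
\rho|f''(\rho)|\lesssim\rho^{\gamma-3},\qquad dt=-tg\,dy .
\end{equation}
For $\gamma>3$ we have $t\asymp1$, so $g\asymp\rho^{\gamma-3}$. For $\gamma<3$, (\ref{sums}) gives $h\lesssim\rho^{\gamma-3}$, so $g\asymp1$. For $\gamma=3$ we have $x_i^2/\Lambda=(1+O(N^{-1/2}))\,a/(2i)$. Since $\int_0^\infty\psi(z)\,dz/z=1$, comparison with integrals yields
\begin{equation}\label{three}
\frac1\Lambda\sum_{x_i<ae^y}x_i^2=ay+O(1),\qquad \frac1t=ay+O(1),\qquad g\asymp\frac1{1+y},\qquad gy\to1\ \text{ as }y\to\infty,
\end{equation}
uniformly for $y\le Y_0$.

The first lemma says that the graph outside $A_t$ is subcritical, with ratio close to $1-g$.

\begin{lemma}\label{regular}
W.h.p., uniformly for $t_0\le t\le1$,
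\begin{equation}\label{reg}
x(A_t)\le2\Lambda\rho/t,\qquad 1-t\mu_t=(1+o(1))g,\qquad\sum_{i\notin A_t}x_i^3\lesssim N\rho^{\gamma-4}.
\end{equation}
Moreover $\Prob(i\notin A_t)\le e^{-\rho x_i/2}+o(1)$, uniformly in $i$ and in these $t$.
\end{lemma}

\begin{proof}
We use Sellke's threshold construction \cite{Sellke}. Fix $t$. Take independent exponential variables $\xi_i$ of mean one, and put $B(r)=\{1\}\cup\{i:\xi_i\le rx_i\}$. Explore the component of the root one vertex at a time. A vertex $i$ has no link to an explored set of mass $z$ with probability $e^{-tx_iz/\Lambda}$, so we may declare it discovered when $tz/\Lambda$ reaches $\xi_i/x_i$. Hence $A_t$ has the law of $B(R)$, where
\begin{equation}\label{sellke}
R=\min\{r:x(B(r))\le\Lambda r/t\},\qquad x(B(R))=\Lambda R/t .
\end{equation}

Fix a small $\delta>0$ and write $n=N\rho^{\gamma-1}\asymp(x_1\rho)^{\gamma-1}$. For $r=(1\pm\delta)\rho$ and $m=1,2,3$, the sum $\sum_ix_i^m\mathbf1\{\xi_i>rx_i\}$ has variance at most $r\sum_ix_i^{2m+1}e^{-rx_i}\lesssim n\rho^{-2m}$. Except with probability $O(n^{-1/2})$, these six sums are within $n^{3/4}\rho^{-m}$ of their means and $\xi_1\le(1-\delta)\rho x_1$. Then, at both values of $r$,
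\begin{equation}\label{cheb}
x(B(r))=\Lambda f(r)+O(n^{3/4}/\rho),\quad
\sum_{i\notin B(r)}x_i^2=\Lambda f'(r)+O(n^{3/4}/\rho^2),\quad
\sum_{i\notin B(r)}x_i^3\lesssim n/\rho^3 .
\end{equation}
By (\ref{gap}), $\Lambda r/t-\Lambda f(r)\gtrsim\delta n/\rho$ at $r=(1+\delta)\rho$. Thus $R\le(1+\delta)\rho$.

For the lower bound on $R$, let $X(r)=\sum_{x_i\le K/\rho}x_i\mathbf1\{\xi_i\le rx_i\}$, with $K=K(\delta)$ a large constant. For large $N$ this sum omits vertex $1$. The function $\E X(r)/r$ is decreasing, and at $r=(1-\delta)\rho$ it is within $O(K^{2-\gamma}N\rho^{\gamma-3})$ of $\Lambda h(r)$. By (\ref{gap}), therefore,
\[
\E X(r)\ge\Lambda r/t+\beta r\quad\text{for }r\le(1-\delta)\rho,\qquad\beta\asymp\delta N\rho^{\gamma-3}.
\]
So $R\le(1-\delta)\rho$ requires $\E X(r)-X(r)\ge x_1+\beta r$ for some $r$. Symmetrize with random signs, order the terms by $\xi_i/x_i$, and apply Doob's inequality. This gives
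\[
\E\sup_{r\le s}|X(r)-\E X(r)|^2\le16\,sV,\qquad V=\sum_{x_i\le K/\rho}x_i^3=O_\delta(N\rho^{\gamma-4}).
\]
Using $s=2^jx_1/\beta$ for $j\ge0$, we get $\Prob(R\le(1-\delta)\rho)\lesssim V/(\beta x_1)=O_\delta(1/(x_1\rho))$. This also proves the last assertion of the lemma.

When $|R/\rho-1|\le\delta$, (\ref{cheb}) and (\ref{gap}) give $x(A_t)\le(1+O(\delta))\Lambda\rho/t$, $\mu_t=f'(\rho)+O(\delta\rho^{\gamma-3})$, and the third bound in (\ref{reg}). The failure probabilities sum to $o(1)$ over a grid of values of $\rho$ with ratio $1+\delta$, because $x_1\rho_0\to\infty$. Monotonicity of $A_t$ extends the estimates to all times, with $1-t\mu_t=(1+O(\delta))g$. Finally let $\delta\to0$ slowly.
\end{proof}

Deleting hubs has the same effect as deleting $A_t$. There is a constant $c_0>0$ such that
\begin{equation}\label{remove}
\{i:x_i<c_0/\rho\}\ \text{ has ratio at most }1-g,\qquad\text{if }\rho_0\le\rho=o(1).
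\end{equation}
Indeed, masses in $[1/(2\rho),1/\rho]$ contribute $\gtrsim N\rho^{\gamma-3}$ to $\Lambda f'(\rho)=\sum x_i^2e^{-\rho x_i}$. Replacing $e^{-\rho x_i}$ by $1$ for masses below $c_0/\rho$ adds only $O(c_0^{4-\gamma}N\rho^{\gamma-3})$.

This controls the tree before time $t_0$. Let $H_*=\{i:x_i\ge c_0/\rho_0\}$, so that $|H_*|\lesssim\omega^{\gamma-1}$. Consider paths of $G_{t_0}$ with ends in $H_*$ and at least $j$ inner vertices, all outside $H_*$. Their expected number is at most $t_0x(H_*)^2e^{-g_0j}/(\Lambda g_0)\lesssim\omega^{\gamma-1}e^{-g_0j}$. Taking $j=\omega/g_0$ shows that w.h.p.
\begin{equation}\label{top}
\text{every path of $G_{t_0}$ with both ends in $H_*$ has length }O(\omega^\gamma/g_0).
\end{equation}

\paragraph{Growth equations.}
Let $\mathcal F_t$ record $A_t$ and the weighted links of $G_t$ inside it. The event $A_t=A$ depends only on links of weight at most $t$ that meet $A$. Given $\mathcal F_t$, the links outside $A_t$ and all links heavier than $t$ therefore have their original Poisson law.

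By Kruskal's algorithm, $M$ grows as follows. For $v\in A_t$ and $w\notin A_t$, a link $vw$ appears at rate $x_vx_w/\Lambda$. The component $C_w$ of $w$ in $G_t-A_t$ is then hung from $v$, together with its own minimum spanning tree. Write $\tau_v$ for the time at which $v$ joins $A_t$. Let $\sigma$ be the first time after $t_0$ at which (\ref{reg}) fails, with its error terms fixed deterministically. Then $\sigma=\infty$ w.h.p.

Fix a starting level $Y\le Y_0$ with $Y\to\infty$. A \emph{tilt} is a deterministic continuous function $s=ug$ of time, where $u$ takes values in a fixed compact subset of $(-\infty,1)$. Let $\phi(v)$ be the sum of $s(\tau_w)$ over the vertices $w\notin A[Y]$ on the path from $v$ to the root, $v$ included. For $t\ge t[Y]$ put
\[
Z_t=\sum_{v\in A_t}x_ve^{\phi(v)} .
\]
Hanging $C_w$ from $v$ increases $Z$ by $e^{\phi(v)}X_w$. Here $X_w=\sum_{z\in C_w}x_ze^{sj(w,z)}$, and $j(w,z)$ counts the vertices on the tree path from $w$ to $z$. It follows that
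\begin{equation}\label{mart}
W_t=Z_t\exp\Big(-\int_{t[Y]}^t\chi\,dt'\Big)\ \text{ is a martingale, where }\ \chi=\frac1\Lambda\sum_{w\notin A_t}x_w\,\E[X_w\mid\mathcal F_t].
\end{equation}
All these quantities are bounded for fixed $N$.

For a sequence $\pi$ of $j$ distinct vertices outside $A_t$, put $\langle\pi\rangle=t^{j-1}\prod_{i\in\pi}(x_i^2/\Lambda)$. This is the expected number of copies of the path $\pi$ in $G_t$, multiplied by the masses of its first and last vertex and divided by $\Lambda$. The Mecke formula for Poisson processes gives
\begin{equation}\label{chi}
\chi=\sum_\pi\langle\pi\rangle e^{s|\pi|}P_\pi .
\end{equation}
Here $P_\pi$ is the probability that $\pi$, when added to $G_t-A_t$ with uniform weights in $[0,t]$, lies in the minimum spanning forest.

\begin{lemma}\label{growth}
Before time $\sigma$ we have $\chi\le(1+o(1))/(tg(1-u))$. For every deterministic set $H$ and every $y_{\min}\le y\le Y$,
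\begin{equation}\label{moment}
\E\Big[\mathbf1_{\sigma=\infty}\sum_{v\in H\cap A[y]\setminus A[Y]}e^{\phi(v)}\Big]\le x(H)\exp\Big(-Y+\int_y^Y\frac{dy'}{1-u}+o(Y)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Put $\tilde g=1-t\mu_t=(1+o(1))g$. Then $t\mu_te^s\le e^{-(\tilde g-s)}$, and (\ref{chi}) gives $t\chi\le\sum_{j\ge1}(t\mu_te^s)^j\le1/(\tilde g-s)$. This is the first claim. Since $dt=-tg\,dy$, (\ref{mart}) implies
\begin{equation}\label{EZ}
\E\big[Z_{t[y]}\mathbf1_{\sigma>t[y]}\mid\mathcal F_{t[Y]}\big]\le Z_{t[Y]}\exp\Big(\int_y^Y\frac{dy'}{1-u}+o(Y)\Big).
\end{equation}
By the same path count, the sum in (\ref{moment}) grows before $\sigma$ at rate at most
\[
\frac{Z_t\,x(H)}{\Lambda}\sum_{j\ge1}(t\mu_t)^{j-1}e^{sj}\lesssim\frac{Z_t\,x(H)}{\Lambda g}.
\]
For $\gamma\ge3$ we have $1/t[Y]\lesssim Y$, so $Z_{t[Y]}\le\Lambda e^{-Y+o(Y)}$ by (\ref{reg}). Integrating the rate with $|dt|\le g\,|dy|$ and using (\ref{EZ}) gives (\ref{moment}).

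For $\gamma<3$ the same integration leaves an additional factor $1/t[Y]\le N^{O(1)}$ on the right of (\ref{moment}). In that range we claim and use (\ref{moment}) only with this factor.
\end{proof}

One consequence holds for all $2<\gamma<4$. Taking $u=1/2$ and $H$ the set of all vertices, Markov's inequality gives w.h.p.
\begin{equation}\label{crude}
\sum_{w\in P}g(\tau_w)=O(\log N)\quad\text{for every vertical path $P$ outside }A[Y].
\end{equation}

\paragraph{Long paths and cost.}
The next two lemmas convert the geometry of $M$ into bounds on $E_D$. Let $\Pi_D$ be the largest number of link-disjoint paths of length $2D+1$ in $M$.

\begin{lemma}\label{slack}
If $\gamma\ge3$, then w.h.p. $E_D-E_\infty\ge\Pi_D/(2D\log^3N)$.
\end{lemma}

\begin{proof}
For $e\in M$, let $r_e$ be the least weight of another link joining the two parts of $M-e$, or $1$ if there is none. Condition on the unweighted multigraph, on the set of links forming $M$, and on the weights of all other links. The condition that $M$ be optimal is exactly $c_e<r_e$ for every $e\in M$. Hence the differences $r_e-c_e$ are independent and uniform on $[0,r_e]$.

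At time $\log^{-2}N$ the ratio of the whole vertex set is $o(1)$, so w.h.p. there is no cycle. Then every $r_e\ge\log^{-2}N$. Choose $\Pi_D$ disjoint paths by looking only at the shape of $M$. A given one contains a link with $r_e-c_e<1/(D\log^3N)$ with probability $O(1/\log N)$. W.h.p. at least half of them contain no such link.

A tree $T$ of depth at most $D$, from any root, omits a link of each path. By the exchange theorem for matroid bases \cite{Brualdi}, there is a bijection $e\mapsto e'$ from $M\setminus T$ to $T\setminus M$ such that each $M-e+e'$ is a spanning tree. Thus $c_{e'}\ge r_e$, and the weight of $T$ exceeds $E_\infty$ by at least $\sum_{e\in M\setminus T}(r_e-c_e)$.
\end{proof}

\begin{lemma}\label{ecc}
If $\gamma=3$, then w.h.p. every vertex of $A_1$ is within graph distance $O(\log N)$ of the root in $G_1$.
\end{lemma}

\begin{proof}
Choose a constant $K$ with $\sum_{x_i\le K}x_i^2\ge5\Lambda$, and put $c=1/(10K)$. Explore balls around the root. Suppose the current ball has mass at most $c\Lambda$ and its outer sphere has mass $z$. The vertices of mass at most $K$ in the next sphere have total mass of mean at least $3z$, with variance at most $K$ times the mean. So the mass of the sphere doubles, except with probability $O(1/z)$. Since $x_1\to\infty$, w.h.p. we reach a sphere of radius $r=O(\log N)$ and mass at least $c\Lambda/2$.

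Now expose the graph outside this ball, and after it the links to the sphere. If $v$ is at distance $r+j+1$ from the root, its ball of radius $j-1$ in the outside graph has at least $j$ vertices, none linked to the sphere. This has probability at most $e^{-acj/2}$. Take $j$ a large multiple of $\log N$ and sum over $v$.
\end{proof}

\paragraph{The exponent $\gamma=3$: upper bounds.}
A first moment over all vertices overestimates the depth, because deep vertices share their ancestors. We count hubs instead. Fix $\eps=1/J$ with $J$ a large integer, let $Y\to\infty$ with $Y\le Y_0$, and set
\[
y_j=j\eps Y,\qquad H_j=\{i:x_i\ge ae^{y_j-\eps Y}\}\quad(0\le j\le J),\qquad\ell=\lceil6Y/\eps\rceil .
\]
Both $H_0$ and $H_1$ contain every vertex.

\begin{lemma}\label{hit}
W.h.p. there is a set $S$ with $|S|\le Ne^{-(2+\eps/2)Y}$ and the following properties.

(i) Every vertical path avoiding $S$ has at most $(q_*^2/2+C\eps)Y^2$ vertices outside $A[Y]$, where $C$ does not depend on $\eps$.

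(ii) For $1\le j\le J$, every path of length $\ell$ in $G_{t[y_j]}$ meets $S\cup H_j$.
\end{lemma}

\begin{proof}
By (\ref{three}), the complement of $H_j$ has ratio at most $1-\eps/2$ at time $t[y_j]$. By (\ref{paths}), it contains on average $O(Ne^{-3Y})$ paths of length $\ell$. Put an endpoint of each of these in $S$. This gives (ii).

Use the constant $u=1-1/q_*=2-\sqrt2$, and write $\phi=u\Phi$, so that $\Phi(v)$ is a sum of gaps. For $0\le j<J$, add to $S$ every $v\in H_j\cap A[y_j]\setminus A[Y]$ with
\[
\Phi(v)>q_*^2(Y-y_j)+4\eps Y .
\]
We have $x(H_j)\lesssim Ne^{-y_j+\eps Y}$ and $q_*-uq_*^2=2q_*-q_*^2=-1$. By (\ref{moment}), the expected number of such $v$ on the event $\sigma=\infty$ is at most
\[
N\exp\big[-y_j+\eps Y-Y-(Y-y_j)-4u\eps Y+o(Y)\big]\le Ne^{-(2+\eps)Y}.
\]
Markov's inequality gives the bound on $|S|$.

Let $P$ be a vertical path avoiding $S$. Levels increase towards the root, so its vertices in $A[y_j]\setminus A[Y]$ form a subpath. Let $\Phi_j$ be the sum of $g(\tau_w)$ over this subpath, so that $\Phi_J=0$. For $j\ge1$, (ii) shows that at most $\ell$ vertices of the subpath precede its first vertex of $H_j$. They contribute $O_\eps(1)$ to $\Phi_j$, by (\ref{three}). Therefore
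\[
\Phi_j\le q_*^2(Y-y_j)+5\eps Y\qquad(0\le j<J).
\]
Below level $y_1$ we have $g\gtrsim1/(\eps Y)$, so $P$ has $O(\eps Y^2)$ vertices there. Between levels $y_j$ and $y_{j+1}$ we have $g\ge(1-o(1))/y_{j+1}$. The number of remaining vertices outside $A[Y]$ is thus at most $1+o(1)$ times
\[
\sum_{j=1}^{J-1}y_{j+1}(\Phi_j-\Phi_{j+1})=\eps Y\Big(\Phi_1+\sum_{j=1}^{J-1}\Phi_j\Big)\le\big(q_*^2/2+O(\eps)\big)Y^2 .\qedhere
\]
\end{proof}

\begin{proof}[Upper bound in Theorem \ref{th1}(b)]
Define $Y$ by $(q_*^2/2+2C\eps)Y^2=D$. Since $Y_0\sim\frac12\log N$, we have $Y\le Y_0$. Take a breadth-first tree of $A_1$, and let $Q$ be the union of its paths from the root to the vertices of $(S\cup H_J)\cap A_1$. By Lemma \ref{ecc}, $Q$ has depth $O(\log N)$ and $O(Ne^{-2(1-\eps)Y}\log N)$ links.

Give each vertex of $Q$ its parent in $Q$, and let every other vertex keep its parent in $M$. The result is a spanning tree. By Lemma \ref{hit} its depth is at most $(q_*^2/2+C\eps)Y^2+\ell+O(\log N)\le D$. Its extra weight is at most the number of links of $Q$. Now let $\eps\to0$ and use $2\sqrt2/q_*=4-2\sqrt2$. For a different root, add that vertex to $S$. All depths then change by $O(\log N)$.
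\end{proof}

\begin{proof}[Upper bounds and typical depth in Theorem \ref{th1}(a)]
Take $Y=Y_0$, so that $Ne^{-2Y}\asymp\omega^2$ and $S$ is empty. By Lemma \ref{hit}(i), every vertex of $M$ is within $(q_*^2/2+C\eps)Y^2$ steps of $A[Y]$.

Follow a path to the root inside $A[Y]$. By Lemma \ref{hit}(ii) it meets $H_J\supseteq H_*$ within $\ell$ steps. By (\ref{paths}) and (\ref{remove}), the expected number of paths of $G_{t_0}$ from $H_J$ to $H_*$ with at least $j$ inner vertices, all outside $H_*$, is $O(\omega^2e^{2\eps Y-g_0j})$. So w.h.p. the path meets $H_*$ within a further $3\eps Y^2+1$ steps. By (\ref{top}) the rest has length $o(Y^2)$. As $\eps$ is arbitrary, $M$ has depth $o(Y^2)$ inside $A[Y]$, and total depth at most $(d_*+o(1))\log^2N$. The diameter is at most twice the depth.

Let $d(v)$ be the distance in $M$ from $v$ to $A[Y]$. Apply (\ref{moment}) to all vertices with $s=\pm\lambda/Y$, for small fixed $\lambda>0$. By (\ref{three}),
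\[
\E\Big[\mathbf1_{\sigma=\infty}\sum_{v\in A_1\setminus A[Y]}e^{\pm\lambda d(v)/Y}\Big]\le N\exp\big[(\pm\lambda/2+O(\lambda^2))Y+o(Y)\big].
\]
Choosing $\lambda$ small compared with $\eps$ shows that only $o(N)$ of these vertices have $|d(v)-Y^2/2|>\eps Y^2$. Also $|A[Y]|=o(N)$ by (\ref{reg}), and $Y^2/2\sim\frac18\log^2N$.
\end{proof}

\paragraph{The exponent $\gamma=3$: lower bounds.}
We now show that the slow paths allowed by Lemma \ref{hit} do occur, below almost every sufficiently large hub.

\begin{lemma}\label{deep}
Fix $\eps,\delta>0$ and $0<\kappa<q_*^2/2$. Let $Y\to\infty$ with $Y\le(\frac12-\delta)\log N$. Uniformly over vertices $p$ with $x_p\ge e^{(1+\eps)Y}$, the following has probability $1-o(1)$: $p\in A[Y]$, and two paths of length at least $\kappa Y^2$ descend from $p$ in $M$, share only $p$, and otherwise avoid $A[Y]$.
\end{lemma}

\begin{proof}
Choose $1<q<q_*$ and $\zeta\in(0,1)$ with $q^2(1-\zeta^2)/2>\kappa$, and put $u=1-1/q$. We work on the levels $\zeta Y\le y\le Y$, where $g\sim1/y$, and stop at $\sigma$. By Lemma \ref{regular} we may condition on $\mathcal F_{t[Y]}$ and assume that $p\in A[Y]$ and $\sigma>t[Y]$.

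Colour the later links at $p$ red or blue by fair coins. It suffices to find one long path that starts with a red link. Redefine $Z_t$ as $x_p/2$ plus the sum of $x_ve^{\phi(v)}$ over the vertices that hang from $p$ through a red link. Formulas (\ref{mart}) and (\ref{EZ}) still hold, with the same $\chi$ and with initial value $Z_0=x_p/2$.

\emph{Step 1: the growth rate.} By (\ref{reg}), every mass outside $A_t$ is $O((Ne^y)^{1/3})=O(N^{1/2-\delta/3})$. Consider $\pi$ in (\ref{chi}) with $|\pi|=j\le Y^2$. If no two of its vertices are connected in $G_t-A_t$, its links become bridges when added. Hence, by (\ref{paths}),
\[
1-P_\pi\le\frac{t\,x(\pi)^2}{\Lambda(1-t\mu_t)}=o(1).
\]
The bound on the masses also shows that requiring distinct vertices costs little: $\sum_{|\pi|=j}\langle\pi\rangle=(1-o(1))t^{j-1}\mu_t^j$. Terms with $j>Y^2$ are negligible, so for the tilt $s=ug$,
\begin{equation}\label{rate}
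\chi=\frac{q+o(1)}{tg},\qquad\int_{t[Y]}^{t[y]}\chi\,dt=q(Y-y)+o(Y).
\end{equation}

\emph{Step 2: the jumps.} Let $1<\theta\le2$ with $\theta u<1$, and put $L=e^y$. By Jensen's inequality,
\[
X_w^\theta\le x(C_w)^{\theta-1}\sum_{z\in C_w}x_ze^{\theta sj(w,z)},\qquad\text{and}\qquad x(C_w)^{\theta-1}\le L^{\theta-1}\big(1+x(C_w)/L\big).
\]
When a path $\pi$ is added to $G_t-A_t$, its component has expected mass at most $x(\pi)/(1-t\mu_t)$. By the third bound in (\ref{reg}), $\sum_{|\pi|=j}\langle\pi\rangle x(\pi)\lesssim jL(t\mu_t)^{j-1}$. Since $1-t\mu_te^{\theta s}\gtrsim1/Y$, the Mecke formula gives
\begin{equation}\label{jumps}
\frac1\Lambda\sum_{w\notin A_t}x_w\E[X_w^\theta\mid\mathcal F_t]\le L^{\theta-1}\sum_\pi\langle\pi\rangle e^{\theta s|\pi|}\Big(1+\frac{x(\pi)}{L(1-t\mu_t)}\Big)\le e^{(\theta-1)y}Y^{O(1)} .
\end{equation}

\emph{Step 3: concentration.} The quadratic variation of $W$ is the sum of its squared jumps. The Burkholder--Davis--Gundy inequality and $\theta\le2$ give $\E|W_{\rm end}-Z_0|^\theta\lesssim\E\sum|\Delta W|^\theta$. The last sum grows at a rate that is the product of three factors: $\exp(-\theta\int\chi)$, the process $Z$ for the tilt $\theta s$, and the left side of (\ref{jumps}). By (\ref{rate}), (\ref{EZ}) and (\ref{jumps}),
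\[
\E|W_{\rm end}-Z_0|^\theta\le Z_0\,e^{(\theta-1)Y+o(Y)}\max_{\zeta Y\le y\le Y}e^{(Y-y)F(\theta)},\qquad F(\theta)=\frac1{1-\theta u}-\theta q-(\theta-1).
\]
Now $F(1)=0$ and $F'(1)=q^2-2q-1$, which is negative because $q<q_*$. Fix $\theta>1$ with $F(\theta)<0$. Since $Z_0\ge e^{(1+\eps)Y}/2$, the right side is $o(Z_0^\theta)$. Thus w.h.p., at level $\zeta Y$,
\begin{equation}\label{Zlow}
Z\ge Z_0\exp\big[q(1-\zeta)Y-o(Y)\big].
\end{equation}

\emph{Step 4: the length.} Let $Z'$ be the process for the tilt $ug-\lambda/Y$, with $\lambda>0$ small. By (\ref{EZ}) and Markov's inequality, w.h.p., at level $\zeta Y$,
\[
Z'\le Z_0\exp\Big[Y\int_\zeta^1\frac{dz}{1/q+\lambda z}+o(Y)\Big].
\]
If all red descendants were within distance $\kappa Y^2$ of $p$, we would have $Z\le e^{\lambda\kappa Y}Z'$. Comparison with (\ref{Zlow}) would give $\lambda\kappa\ge\lambda q^2(1-\zeta^2)/2-O(\lambda^2)-o(1)$. This is false for small fixed $\lambda$ and large $N$.
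\end{proof}

\begin{proof}[Lower bounds in Theorem \ref{th1}]
For (a), apply Lemma \ref{deep} with $p=1$, $Y=(\frac12-\delta)\log N$ and $\eps=\delta$. Then let $\delta\to0$ and $\kappa\to q_*^2/2$. This bounds both the depth and the diameter.

For (b), put $Y=\sqrt{(D+1)/\kappa}$. If $\kappa$ is close to $q_*^2/2$ and $\eps$ is small, then $(1+\eps)Y\le(\frac12-\delta)\log N$ for some $\delta>0$. There are $\asymp Ne^{-2(1+\eps)Y}$ vertices of mass at least $e^{(1+\eps)Y}$, and w.h.p. the conclusion of Lemma \ref{deep} holds for half of them. Each of these is the middle of a path of length at least $2D+2$. The paths lie in different branches outside $A[Y]$, so they are disjoint. Lemma \ref{slack} gives
\[
E_D-E_\infty\gtrsim Ne^{-2(1+\eps)Y}/(D\log^3N),
\]
for any root. The denominator is $e^{o(\sqrt D)}$. Let $\eps\to0$ and $\kappa\to q_*^2/2$.
\end{proof}

\paragraph{Other exponents.}
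Theorem \ref{th2}(b) is now immediate. For $\gamma<3$ we have $g\asymp1$, so by (\ref{crude}) every vertex of $M$ reaches $A[Y_0]$ in $O(\log N)$ steps. By (\ref{paths}) and (\ref{remove}) it then reaches $H_*$ in $O(\log N)$ steps, and (\ref{top}) bounds the rest of its path.

From now on $3<\gamma<4$. Joining hubs to the root by shortest paths would be too expensive, by a factor of about $D$. We reconnect them by links of nearly critical weight. Put $\Sigma=\sum_ix_i^2\asymp N$ and $t_c=\Lambda/\Sigma$, which is bounded away from $0$ and $1$. For $H=\{1,\dots,k\}$ define
\[
\eps=\Sigma^{-1}\sum_{i\in H}x_i^2,\qquad\eps'=\eps\log^2N,\qquad t=(1-\eps')t_c,\qquad\lambda=\eps\log^6N .
\]
We assume $k\ge\log^3N$ and $\eps=O(\log^{-7}N)$. Direct summation gives
\begin{equation}\label{hubs}
\eps\asymp(k/N)^\eta\asymp x_k^{3-\gamma},\qquad kx_k^2\asymp\eps N,\qquad x(H)\lesssim kx_k,\qquad\sum_{i>k}x_i^3\lesssim kx_k^3 .
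\end{equation}

For $i\in H$, let $P_i$ consist of $i$ and those components of $G_t-H$ whose only neighbour in $H$ is $i$. These sets are disjoint and connected. Each is attached to the rest of $G_t$ only at its hub. Hence its minimum spanning tree belongs to the minimum spanning forest of $G_1$, whether or not $H$ is contracted to a point.

\begin{lemma}\label{pieces}
The following hold w.h.p.

(i) $x(P_i)\ge x_i/(8\eps')$ for every $i\in H$.

(ii) The links with weights in $(t,t+\lambda]$ join the sets $P_i$ into a connected graph on $k$ nodes, of diameter at most $\log N$. In particular $H\subseteq A_1$.

(iii) Every path of $M$ avoiding $H$ has length $O(\eps^{-1}\log N)$.
\end{lemma}

\begin{proof}
(i) By (\ref{paths}), the sum of $x_j^2$ over the vertices $j\notin H$ connected to $H$ in $G_t$ has mean at most $x(H)\sum_{j>k}x_j^3/(\Lambda\eps')\lesssim N\eps^2/\eps'$. So w.h.p. it is at most $\eps'\Sigma$.

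Fix $i$, and expose the set $U$ of vertices connected to $H\setminus\{i\}$ in $G_t-i$. By the preceding bound, we need only consider outcomes with $\sum_{j\in U\setminus H}x_j^2\le\eps'\Sigma$. The complement $V$ of $U\cup\{i\}$ then has ratio at least $1-3\eps'$. The links inside $V\cup\{i\}$ are unexposed, and $P_i$ is the component of $i$ there.

Apply the construction (\ref{sellke}) from $i$, with $X(r)=\sum_{j\in V}x_j\mathbf1\{\xi_j\le rx_j\}$. For $r\le r_*=tx_i/(8\eps'\Lambda)$, (\ref{hubs}) and $x_i\le kx_k$ give
\[
r\sum_{j\in V}x_j^3\lesssim x_ix_k\,\eps/\eps'=o(\eps'N).
\]
Hence $\E X(r)\ge(1-4\eps')\Lambda r/t\ge\Lambda r/t-x_i/2$. A sum of independent nonnegative variables $T_j$ falls $z$ below its mean with probability at most $\exp(-z^2/(2\sum\E T_j^2))$, as follows from $e^{-v}\le1-v+v^2/2$ for $v\ge0$. Therefore
\[
\Prob\big(X(r)\le\E X(r)-x_i/4\big)\le e^{-c\log^2N}
\]
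for a constant $c>0$. Take a union bound over $i$ and over the multiples of $tx_i/(8\Lambda)$ in $[0,r_*]$. Since $X$ is increasing, we get $x_i+X(r)>\Lambda r/t$ on all of $[0,r_*]$. By (\ref{sellke}), $x(P_i)\ge\Lambda r_*/t$.

(ii) These links are independent of $G_t$, and $t+\lambda<1$. Between two of the sets they form a Poisson number with mean at least $\lambda x_k^2/(64\eps'^2\Lambda)\gtrsim k^{-1}\log^2N$. An Erd\H{o}s--R\'enyi graph on $k\to\infty$ nodes with mean degree $\gg\log k$ is w.h.p. connected with diameter at most $\log k$ \cite{Bollobas}.

(iii) Put $\rho=c_0/x_k\ge\rho_0$ and $Y=\log(1/\rho)$. From time $t[Y]$ on we have $g\gtrsim\eps$. By (\ref{crude}), vertical paths outside $A[Y]$ have length $O(\eps^{-1}\log N)$. By (\ref{remove}) and (\ref{paths}), so do all paths of $G_{t[Y]}-H$. Every path of $M$ is a union of at most two vertical paths.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}(a)]
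For the upper bound, let $M_H\subseteq M$ be the minimum spanning tree of $A_1$ with $H$ contracted. As a subgraph of $G_1$ it is a forest with one hub in each tree, and the tree of $i$ contains $P_i$ as a subtree. Join these trees by $k-1$ links forming a breadth-first tree, from $P_1$, of the graph in Lemma \ref{pieces}(ii).

A path from the root crosses at most $\log N$ of the sets $P_i$ before its last tree. Each crossing is a path of $G_t$, so w.h.p. it has length $O(\log N/\eps')$ by (\ref{paths}). The path ends inside one tree of $M_H$, which has diameter $O(\eps^{-1}\log N)$ by Lemma \ref{pieces}(iii). The depth is therefore $O(\eps^{-1}\log N)$.

Let $n_s$ be the number of components of $G_s$ that meet $H$. By Kruskal's algorithm, the weight of $M_H$ is $E_\infty-\int_0^1(n_s-1)\,ds$. The new links weigh at most $(k-1)(t+\lambda)$. So the extra cost is at most
\[
(k-1)\lambda+\int_0^t(k-n_s)\,ds .
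\]
Now $k-n_s$ is at most the number of paths of $G_s$ between hubs. By (\ref{paths}) and (\ref{hubs}), the integral has mean at most
\[
\frac{x(H)^2}{\Lambda}\int_0^t\frac{ds}{1-s/t_c}\lesssim k\eps\log N .
\]
W.h.p. the extra cost is thus $O(k\eps\log^6N)$. Choose $k$ so that $\eps$ is a sufficiently large constant multiple of $D^{-1}\log N$, which the range of $D$ allows. The upper bound follows, since $k\eps\asymp N\eps^{1+1/\eta}$ and $1+1/\eta=2(\gamma-2)/(\gamma-3)$.

For the lower bound choose $k$ with $\eps\asymp1/(D\log^3N)$. Then $k\ge\log^3N$, because $1/\eta>3$. The ball of radius $2D$ about $i$ in $G_t$ has expected mass at most $(2D+1)x_i$. Its mass reaches $x_i/(8\eps')$ with probability $O(1/\log N)$. By Lemma \ref{pieces}(i), w.h.p. at least half of the sets $P_i$ extend beyond this ball. Each such set contains a path of $M$ of length $2D+1$. Hence $\Pi_D\ge k/2$, and Lemma \ref{slack} gives $E_D-E_\infty\gtrsim k\eps\asymp N\eps^{1+1/\eta}$.

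Finally take $k=\lceil\log^3N\rceil$. Lemma \ref{pieces}(iii) bounds the depth of $M$ by $O(k\eps^{-1}\log N)=o(N^\eta\log^4N)$.
\end{proof}

Table \ref{table} collects the results. They give exact benchmarks for the cavity equations of \cite{BBBCRZ} on sparse graphs. At $\gamma=3$ they show that two depth scales should be distinguished. Any depth $D\gg\log N$ makes the relative extra cost vanish, whereas the exact optimum needs $d_*\log^2N$ levels to leading order.

Our proofs use Kruskal's algorithm, so they do not cover a fraction $\alpha<1$ of terminals. At $\gamma=3$ the long paths consist almost entirely of vertices of large degree, which a Steiner tree has little reason to avoid. We therefore conjecture that the constants of Theorem \ref{th1} are the same for every $\alpha>0$. We have not treated $\gamma\ge4$, the ensemble with parallel links removed, or the extra cost when $D$ is comparable to the diameter of the graph.

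\begin{table}[h]
\begin{tabular}{c|c|c}
 & depth of $M$ & $(E_D-E_\infty)/N$\\ \hline
$2<\gamma<3$ & $O(\log N)$ & $0$ for $D\ge C\log N$\\
$\gamma=3$ & $\big(\frac{3+2\sqrt2}8+o(1)\big)\log^2N$ & $\exp[-(4-2\sqrt2+o(1))\sqrt D]$\\
$3<\gamma<4$ & $N^{(\gamma-3)/(\gamma-1)}$ & $D^{-2(\gamma-2)/(\gamma-3)}$
\end{tabular}
\caption{Depth of the unconstrained tree and cost of the constraint, for $D$ in the ranges of Theorems \ref{th1} and \ref{th2}. The last row holds up to powers of $\log N$. Its depth exponent was known \cite{BBCHS,BS}.}
\label{table}
\end{table}

\end{document}
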